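# The Largest Student Depth Contours

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper asks how large a contour of the Student depth can be, when its size is measured by the Möbius-invariant area $d\mu\,d\sigma/\sigma^2$ and the distribution is arbitrary. At any level $\delta\le 1/3$, the maximum is $(\lfloor1/\delta\rfloor-2)\pi$, attained exactly by the distributions with $\lfloor1/\delta\rfloor$ atoms of mass at least $\delta$. For levels close to $1/2$, the answer depends on the arithmetic of $\delta$. The Cauchy distributions are the only maximizers if $\delta$ is sufficiently badly approximable from above by fractions smaller than $1/2$, and this condition is necessary up to a constant factor. The levels at which they are maximizers form a nowhere dense set of Lebesgue measure zero and Hausdorff dimension one. At the remaining levels above $1/3$ the maximum is not found exactly, but it is determined up to an error of the optimal order $(1/2-\delta)^4$ as $\delta\to1/2$.

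*Key words and phrases.* Cauchy distribution; Depth contours; Diophantine approximation; Hyperbolic area; Location-scale depth; Rotation number.

## 1. Introduction

This paper studies the size of the contours of the Student depth, introduced by Mizera and Müller (2004). These contours consist of parameter values, and their natural area is unchanged by shifting or rescaling the data. At each level, this area is bounded over all distributions. Section 2 sets up the problem of finding the best bound.

Section 3 solves it for all levels up to $1/3$, where the extremal contours come from very small samples. Section 4 interprets the level of a contour as the rotation number of a circle map. This leads, in Section 5, to the main phenomenon. The Cauchy distribution, the obvious candidate by symmetry, is beaten at almost every level, yet it is the unique winner on a set of levels of Hausdorff dimension one. Section 6 gives numerical examples and a consequence for confidence regions, and Section 7 lists what remains open. The proofs are collected in the Appendix.

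## 2. The area of a contour

For a probability measure $P$ on the real line, the Student depth of $(\mu,\sigma)$ is

$$d(\mu,\sigma,P)=\inf_{u\ne0}P\{y\colon u_1(y-\mu)+u_2((y-\mu)^2-\sigma^2)\ge0\}.$$

We use two results of Mizera and Müller (2004, Theorems 3 and 5). First, map the halfplane $\sigma>0$ isometrically onto the Klein disk, so that $P$ sits on the boundary circle. The Student depth then becomes the halfspace depth: the infimum of $P(H)$ over closed halfplanes $H$ containing the point. Second, the depth is equivariant under the Möbius group, which acts by hyperbolic isometries. We may therefore work with arbitrary probability measures on the circle. The Cauchy distributions are the images of the uniform one under isometries; see also McCullagh (1996).

In the multivariate location model, Liu, Parelius, and Singh (1999) use the volume of depth contours to measure dispersion. In the present model, the invariant area is, up to a constant factor, the Jeffreys measure $d\mu\,d\sigma/\sigma^2$, and it measures shape.

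**Definition 1.** For $0<\delta<1/2$, let $D_\delta(P)=\{(\mu,\sigma)\colon\sigma>0,\ d(\mu,\sigma,P)\ge\delta\}$. The **contour area** and the **maximal contour area** are

$$A_\delta(P)=\iint_{D_\delta(P)}\frac{d\mu\,d\sigma}{\sigma^2},\qquad M(\delta)=\sup_P A_\delta(P).$$

Samples are included through their empirical probabilities. For the uniform measure on the circle, the contour is the concentric disk of Euclidean radius $\cos\pi\delta$. Every Cauchy distribution thus has the contour area

$$C(\delta)=2\pi\left(\frac1{\sin\pi\delta}-1\right).$$

We know of no earlier study of $M$. Its finiteness is easy. A contour lies in an ideal polygon spanned by sufficiently many quantiles, and an ideal $N$-gon (one with all vertices on the boundary circle) has area $(N-2)\pi$. Benjamini and Eldan (2012) proved a linear bound for hyperbolic polytopes in every dimension. Depth contours are also floating bodies (Nagy, Schütt, and Werner 2019). Hyperbolic floating bodies were studied by Besau and Werner (2018), for a fixed body and a level tending to zero; here the level is fixed and the measure varies.

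## 3. Levels up to one third

Let $n=\lfloor1/\delta\rfloor$. The polygon argument needs $n+1$ quantiles and yields $(n-1)\pi$. There is, however, a one-parameter family of quantile polygons, and the contour lies in all of them. We show that one member of the family always cuts an area of at least $\pi$ from a given one.

**Theorem 1.** *Let $0<\delta\le1/3$ and $n=\lfloor1/\delta\rfloor$. For every probability measure $P$,*

$$A_\delta(P)\le(n-2)\pi .$$

*Equality holds if and only if $P$ has $n$ atoms, each of mass at least $\delta$.*

Thus $M$ is a staircase on $(0,1/3]$, and any sample of $n$ distinct datapoints is extremal. For instance, the points of depth at least $1/4$ may fill an area of $2\pi$, while those of depth greater than $1/4$ never fill more than $\pi$.

## 4. The level as a rotation number

Write $\zeta(x)=\exp(2\pi\mathrm ix)$ for the points of the circle, and let $K$ be a nonempty compact convex subset of the open Klein disk. Let $T(x)=T_K(x)$ be the least $y>x$ such that the chord from $\zeta(x)$ to $\zeta(y)$ meets $K$. Then $T$ is an increasing homeomorphism with $T(x+1)=T(x)+1$. Its **rotation number** is $\rho(K)=\lim_k T^k(x)/k$. If $K'\subset K$, then $T_K\le T_{K'}$.

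We describe $K$ by the function $L$ with values in $(0,1)$ given by

$$\cos\pi L(m)=\max_{z\in K}\langle z,\zeta(m)\rangle .$$

The supporting chord with outer normal $\zeta(m)$ joins $\zeta(m-L(m)/2)$ to $\zeta(m+L(m)/2)$.

**Theorem 2.** *The number $\rho(K)$ is the largest $\delta$ such that, for some $P$, all points of $K$ have depth at least $\delta$. The function $L$ is Lipschitz with $\operatorname{ess\,sup}|L'|<2$. If $K$ has interior points, then*

$$\operatorname{area}(K)+2\pi=2\pi\int_0^1\frac{\sqrt{1-L'(m)^2/4}}{\sin\pi L(m)}\,dm. \tag{1}$$

Formula (1) is a form of the Gauss–Bonnet theorem. The first statement turns our question into an isoperimetric problem: maximize the area of a convex set, given a lower bound on its rotation number. Theorem 1 then says that $\rho(K)>1/(n+1)$, with $n\ge3$, forces $\operatorname{area}(K)\le(n-2)\pi$.

The map $T$ is the map at infinity of the hyperbolic outer billiard. Dogru and Tabachnikov (2003) studied it for polygons, and Noda and Yasutomi (2021) gave a criterion for a triangle to have rotation number $1/3$. The closest extremal results known to us are Euclidean. Baranzini, Bialy, and Sorrentino (2025) prove isoperimetric-type inequalities for the minimal action of billiards at a given rotation number. Tabachnikov (2011, Section 4) bounds the time of revolution of distant outer billiard orbits by the Blaschke–Santaló inequality; the same idea supplies the first approximation in our Lemma 2.

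## 5. When does the Cauchy distribution win?

Let $\mathcal C$ be the set of $\delta\in(0,1/2)$ with $M(\delta)=C(\delta)$. A first guess might be that $\mathcal C$ contains all levels close enough to $1/2$. However, the Cauchy distribution is beaten by its own discretizations.

**Theorem 3.** *Let $k/n<1/2$ be a fraction, and let $\delta>0$ satisfy*

$$0\le\frac kn-\delta<\frac{\pi\cot^2(\pi k/n)\tan(\pi\delta)}{6n^2}. \tag{2}$$

*If $P_n$ is the empirical probability of the Cauchy quantiles of orders $(i-\frac12)/n$, $i=1,\dots,n$, then $A_\delta(P_n)>C(\delta)$. The set $\mathcal C$ is contained in $(1/3,1/2)$, contains no rational number, is nowhere dense, and has Lebesgue measure zero.*

After this, one could expect $\mathcal C$ to be empty. It is not. Near $1/2$, the obstruction in Theorem 3 is, up to a constant, the only one. Put

$$\varepsilon=\frac12-\delta,\qquad\gamma(\delta)=\inf\Big\{n^2\Big(\frac kn-\delta\Big)\colon\ \delta\le\frac kn<\frac12\Big\}.$$

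**Theorem 4.** *There are absolute constants $\Lambda\ge1$ and $\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$.*

(i) *If $\gamma(\delta)\ge\Lambda\varepsilon$, then $A_\delta(P)\le C(\delta)$ for every $P$, with equality if and only if $P$ is a Cauchy distribution.*

(ii) *If $\gamma(\delta)<\varepsilon$, then $M(\delta)>C(\delta)$.*

Part (i) involves no smoothness of $P$ and no closeness to the Cauchy model. Its condition is one-sided, since fractions below $\delta$ may be arbitrarily close. To see what it means, expand an irrational level as a continued fraction $[0;2,a_2,a_3,\dots]$ with $a_2$ large. The Cauchy distribution wins if $a_4,a_6,\dots$ stay below a small fixed multiple of $a_2$. It loses if one of them exceeds $5a_2$. Neither condition involves $a_3,a_5,\dots$.

The winning levels, though rare, are plentiful enough to control all the others near $1/2$.

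**Theorem 5.** (i) *The set $\mathcal C$ has Hausdorff dimension one.*

(ii) *As $\varepsilon\to0$, $M(\delta)=C(\delta)+O(\varepsilon^4)$, and the exponent $4$ cannot be increased.*

(iii) *For all sufficiently large $k$ and every $P$, the points with depth strictly greater than $k/(2k+1)$ fill an area of at most $C(k/(2k+1))$. In particular, $M$ jumps at these levels.*

## 6. Examples

The table compares the Cauchy contour with that of the sample in Theorem 3, at $\delta=k/n$. The first three sample values are the exact maxima, by Theorem 1.

| $\delta$ | 1/5 | 1/4 | 1/3 | 2/5 | 3/7 |
|---|---|---|---|---|---|
| Cauchy | 4.406 | 2.603 | 0.972 | 0.323 | 0.162 |
| $n$ Cauchy quantiles | 9.425 | 6.283 | 3.142 | 0.379 | 0.174 |

The contour of a sample stays the same when the level is lowered slightly, while the Cauchy contour grows. The five-point sample, for instance, remains ahead on the whole interval $0.393\le\delta\le0.4$.

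For $n$ independent Cauchy observations, the depth of the true parameter is the bivariate sign statistic of Hodges (1955) divided by $n$, and its distribution does not depend on the parameter. The contour at level $1/2-c/\sqrt n$ is therefore a confidence region. By Theorem 5(ii), for fixed $c>0$ its area is at most

$$\pi^3c^2/n+O(n^{-2}).$$

This bound is deterministic and uniform over all datasets, whether or not they follow the model.

## 7. Conclusion and open problems

The maximal contour area is a staircase up to the level $1/3$. Near $1/2$ it follows the Cauchy curve to the fourth order, touching it on a null set of full dimension.

Our results do not give $M(\delta)$ exactly for $\delta\in(1/3,1/2)\setminus\mathcal C$. The constants in Theorem 4 are not explicit, and $\varepsilon_0$ comes from a compactness argument. In particular, we cannot decide whether the golden section $(3-\sqrt5)/2$ belongs to $\mathcal C$, or whether Theorem 5(iii) holds already for $k=1$. It would also be interesting to know whether the samples of Theorem 3 are extremal at $\delta=k/(2k+1)$ for $k\ge2$.

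## Appendix

We identify $x$ with $\zeta(x)$ and write $F$ for a right-continuous function on $\mathbb R$ with $F(y)-F(x)=P((x,y])$ and $F(x+1)=F(x)+1$. Integrals without limits are over one period.

**Lemma 1.** *Let $\kappa,\kappa'>0$ with $\kappa+\kappa'\le1$, and let $s,s'\in(0,1]$. If $\sinh\xi=\kappa^{1/4}\cot(\pi s/2)$ and $\sinh\xi'=\kappa'^{1/4}\cot(\pi s'/2)$, then*

$$2\operatorname{arccot}\sinh(\xi+\xi')\ge\pi ss',$$

*with strict inequality unless $s=s'=1$.*

**Proof of Lemma 1.** For $y\ge0$, put $\alpha=(\pi/2)e^{-y}$ and define $G(y)$ by $\sinh G=\cot\alpha$. Then $G(0)=0$, $\tanh G=\cos\alpha$, and $G'=\alpha/\sin\alpha$. Hence $G$ is increasing and concave. We first show that $H=G-yG'\ge0$ satisfies

$$H\coth G\le\log(4/\pi)<1/4\qquad(y>0). \tag{3}$$

From $H'=-yG''$ we obtain

$$H=\int_\alpha^{\pi/2}r(t)\sin t\,dt,\qquad r(t)=b(t)\log\frac{\pi}{2t},\qquad b(t)=\frac{\sin t-t\cos t}{\sin^3t}.$$

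The inequality $t\cot t\le1-t^2/3$ gives

$$\frac{b'}b-t=\cot t\;\frac{t^2\sin t-3(\sin t-t\cos t)}{\sin t-t\cos t}\le0 .$$

Since $t^2\log(\pi/2t)\le\pi^2/(8e)<1$, it follows that $r'/r\le t-1/(t\log(\pi/2t))<0$. Now $H/\cos\alpha$ is a weighted average of the decreasing function $r$ over $(\alpha,\pi/2)$. It is therefore at most its limit as $\alpha\to0$, which is $\log(4/\pi)$. This proves (3).

For $y>0$ and $0<\kappa\le1$, let $\phi(\kappa)=\log\sinh(\kappa G(y/\kappa))-\frac14\log\kappa$. With $G$ and $H$ evaluated at $y/\kappa$, and because $x\coth x$ increases,

$$\kappa\phi'(\kappa)=\kappa H\coth(\kappa G)-\tfrac14\le H\coth G-\tfrac14<0 .$$

So $\phi(\kappa)>\phi(1)$ for $\kappa<1$. With $y=-\log s$, this says that $\xi\le\kappa G(y/\kappa)$, strictly if $s<1$. The same holds for $\xi'$ and $y'=-\log s'$. By concavity,

$$\xi+\xi'\le\kappa G(y/\kappa)+\kappa'G(y'/\kappa')+(1-\kappa-\kappa')G(0)\le G(y+y'),$$

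which is the assertion. □

**Proof of Theorem 1.** Put $N=n+1\ge4$, so that $\delta>1/N$, and let $Q(t)=\inf\{x\colon F(x)\ge t\}$. Choose any $t$ and any points

$$b_i\in[Q(t+i/N),\,Q((t+i/N)+)],\qquad b_{i+N}=b_i+1. \tag{4}$$

The open arcs $(b_i,b_{i+1})$ have mass at most $1/N$. A point strictly beyond the chord of such an arc has depth less than $\delta$. Hence the contour lies in the ideal polygon with vertices $b_i$.

In particular, it lies in the polygon $\Pi$ with vertices $a_i=Q(i/N)$. If two of these coincide, $\Pi$ has at most $n$ vertices and the inequality follows. Assume that they are distinct.

Denote by $|xy|$ the Euclidean length of a chord. For $b$ in the arc $[a_i,a_{i+1}]$, consider the cross-ratios

$$u_i=\frac{|a_ib|\,|a_{i+1}a_{i+2}|}{|ba_{i+1}|\,|a_ia_{i+2}|},\qquad v_i=\frac{|ba_{i+1}|\,|a_{i-1}a_i|}{|a_ib|\,|a_{i-1}a_{i+1}|}.$$

Their product $\kappa_i>0$ does not depend on $b$. Define $s_i=s_i(b)\in[0,1]$ by

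$$\sqrt{u_i}=\kappa_i^{1/4}\cot(\pi s_i/2),\qquad\text{so that}\qquad\sqrt{v_i}=\kappa_i^{1/4}\cot(\pi(1-s_i)/2).$$

As $b$ moves from $a_i$ to $a_{i+1}$, $s_i$ decreases continuously from $1$ to $0$. The function $\sum_{i=0}^{N-1}s_i(Q(t+i/N))$ is thus nonincreasing and left-continuous on $[0,1/N]$, with the end values $N$ and $0$. Take the last $t$ at which it is at least $2$. By the intermediate value theorem, we can choose the points (4) so that $b_i\in[a_i,a_{i+1}]$ and $\sum_is_i(b_i)=2$. From now on, $u_i,v_i,s_i$ are evaluated at $b_i$.

The chord $b_{i-1}b_i$ cuts from $\Pi$ a possibly degenerate triangle with vertex $a_i$, of area $\Delta_i$ say. These triangles have disjoint interiors, which miss the contour. Pass to the halfplane, with $a_{i-1}=1$, $a_i=\infty$ and $a_{i+1}=0$. There $\kappa_i=a_{i+2}$ and $\kappa_{i-1}=1-a_{i-2}$. As $N\ge4$, we have $a_{i+2}\le a_{i-2}$, whence

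$$\kappa_{i-1}+\kappa_i\le1 .$$

Moreover, $b_{i-1}=1+u$ and $b_i=-v$, where $u=u_{i-1}$ and $v=v_i$. If these are finite, then

$$\Delta_i=\int_0^1\frac{dx}{\sqrt{(x+v)(1+u-x)}}=2\arcsin\frac1{\sqrt{(1+u)(1+v)}+\sqrt{uv}} .$$

This equals $2\operatorname{arccot}\sinh(\xi+\xi')$ with $\sinh\xi=\sqrt u$ and $\sinh\xi'=\sqrt v$. Lemma 1 yields

$$\Delta_i\ge\pi s_{i-1}(1-s_i),$$

strictly if $0<s_{i-1}(1-s_i)<1$. When $u$ or $v$ is infinite, the right side vanishes and the inequality is trivial.

For nonnegative weights on a triangle-free graph, the sum of the products over the edges is at most a quarter of the squared total weight (Motzkin and Straus 1965). For the cycle of length $N\ge4$, this gives $\sum s_{i-1}s_i\le1$. Hence

$$\sum_i\Delta_i\ge\pi\sum_is_{i-1}(1-s_i)=\pi\Big(2-\sum_is_{i-1}s_i\Big)\ge\pi,$$

and $A_\delta(P)\le(N-2)\pi-\pi=(n-2)\pi$.

Suppose that equality holds. If the $a_i$ are distinct, every product $s_{i-1}(1-s_i)$ must be $0$ or $1$, and one of them is $1$. The corresponding cut removes the whole ideal triangle $a_{i-1}a_ia_{i+1}$. So, whether or not the $a_i$ are distinct, the contour lies in an ideal $n$-gon and has the same area. Being closed, it equals that polygon. Every closed arc around a vertex then has mass at least $\delta$, and so does the vertex itself.

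Conversely, if $P$ has $n$ atoms of mass at least $\delta$, their convex hull lies in the contour. □

**Proof of Theorem 2.** Let $h=\cos\pi L$. The contact point $z$ of the supporting line satisfies, for almost every $m$,

$$|z|^2=h^2+(h'/2\pi)^2 . \tag{5}$$

Hence $L'^2/4=(|z|^2-h^2)/(1-h^2)\le\max_K|z|^2<1$. The maps $m\mapsto m\pm L(m)/2$ are thus increasing homeomorphisms, and $T(m-L(m)/2)=m+L(m)/2$.

If the depth is at least $\delta$ on $K$, then $P([x,Tx])\ge\delta$ for all $x$. Therefore

$$F(Tx)-F(x)\ge\delta, \tag{6}$$

first outside the atoms of $P$, and then everywhere by right continuity. Summing along an orbit gives $\rho(K)\ge\delta$.

Conversely, let $P$ be an invariant probability of $T$ on the circle. Then $F\circ T-F$ is constant, hence equal to $\rho(K)$. A closed halfplane meeting $K$ contains an arc $[x,Tx]$, so its mass is at least $\rho(K)$.

To prove (1), let $\vartheta=2\pi m$. In the Minkowski space of signature $(+,+,-)$, the supporting line has the unit normal $(\cos\vartheta,\sin\vartheta,h)/\sqrt{1-h^2}$. This vector moves with the speed

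$$\frac{\sqrt{1-h^2-(dh/d\vartheta)^2}}{1-h^2}=\frac{\sqrt{1-L'^2/4}}{\sin\pi L}.$$

For a polygon, the integral of the speed is the sum of the exterior angles, which is $\operatorname{area}(K)+2\pi$. The general case follows by approximation with polygons, since the derivatives of the support functions converge boundedly almost everywhere. □

**Proof of Theorem 3.** After an isometry, the sample consists of $n$ equally spaced points of the circle. A closed halfplane containing fewer than $k$ of them lies strictly beyond a chord joining the $i$-th and the $(i+k)$-th point, for some $i$. So $D_\delta(P_n)$ contains the regular $n$-gon bounded by these chords.

Put $s=\sin(\pi k/n)$ and $c=\cos(\pi k/n)$. By the formula for the normals in the last proof, the exterior angles of the polygon have cosine $(\cos(2\pi/n)-c^2)/s^2$. They are thus equal to $2\arcsin(\sin(\pi/n)/s)$. For $0<t<\pi/n$,

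$$\frac d{dt}\arcsin\frac{\sin t}s=(s^2-c^2\tan^2t)^{-1/2}\ge\frac1s\Big(1+\frac{c^2t^2}{2s^2}\Big).$$

Consequently,

$$A_\delta(P_n)+2\pi\ge2n\arcsin\frac{\sin(\pi/n)}s\ge\frac{2\pi}s\Big(1+\frac{\pi^2\cot^2(\pi k/n)}{6n^2}\Big). \tag{7}$$

By concavity, $s/\sin\pi\delta\le1+\pi\cot(\pi\delta)(k/n-\delta)$. Under (2), the right side of (7) therefore exceeds $2\pi/\sin\pi\delta$.

It follows that every rational in $(0,1/2)$ is the right endpoint of an interval that misses $\mathcal C$, endpoint included. So $\mathcal C$ is nowhere dense and free of rationals.

For almost every $\delta=[0;a_1,a_2,\dots]$, the sequence $a_2,a_4,\dots$ is unbounded. Indeed, the conditional probability of $a_i>B$, given the earlier partial quotients, has a positive lower bound depending only on $B$ (Khinchin 1964, Chapter III). The convergent $k/n$ of index $2i-1$ satisfies $0<k/n-\delta<1/(a_{2i}n^2)$. Hence (2) has a solution for almost every $\delta$.

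Finally, if $\delta\le1/3$ and $n=\lfloor1/\delta\rfloor$, then

$$C(\delta)+2\pi<\frac{2\pi}{\sin(\pi/(n+1))}\le\frac{\pi(n+1)}{\sqrt2}<n\pi=M(\delta)+2\pi .\qquad\square$$

Theorem 4 rests on two lemmas. The first shows that a contour at least as large as the Cauchy one is nearly round. The second compares the rotation number with the mean of $L$.

**Lemma 2.** *Consider a sequence of levels with $\varepsilon\to0$ and of measures with $A_\delta(P)\ge C(\delta)$. Along a subsequence, the contours are compact and, after suitable isometries, their functions $L$ satisfy*

$$L=\tfrac12-\varepsilon+o(\varepsilon)\ \text{ and }\ L'=o(\varepsilon)\ \text{ uniformly},\qquad\int L(m)\zeta(m)\,dm=0 .$$

**Proof of Lemma 2.** Note that $C(\delta)\sim\pi^3\varepsilon^2$. Let $K$ be any compact convex subset of the contour with area at least $\varepsilon^2$. Applying (6) twice gives

$$P((T^2x-1,x])\le2\varepsilon\qquad\text{for all }x. \tag{8}$$

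*Step 1: the diameter.* Move the center of a largest disk in $K$ to the origin $o$, and let $r$ be its hyperbolic radius. Let $b\in K$ be a point farthest from $o$, at the hyperbolic distance $R$.

Comparison with the inscribed disk gives $Tx\le x+\frac12-\pi^{-1}\arcsin\tanh r$. Since $\rho(K)\ge\delta$, we have $r=O(\varepsilon)$. By (8), every half-open arc of length $r/2$ has mass at most $2\varepsilon$.

Also $T^2\le T_oT_b$ and $T^2\le T_bT_o$, where $T_o$ and $T_b$ are the maps of the one-point sets, that is, the half-turns about $o$ and $b$. The maps $T_oT_b-1$ and $T_bT_o-1$ are the two opposite hyperbolic translations by $2R$ along the line $ob$. If $x_0$ is an endpoint of this line, they shift the coordinate $\log|\tan\pi(x-x_0)|$ by $\pm2R$. By (8), within either of the two semicircles, a half-open arc of length $2R$ in this coordinate has mass at most $2\varepsilon$.

Cover the neighborhoods of radius $r/(8R)$ of $x_0$ and $x_0+\frac12$ by arcs of the first kind, and the rest of the circle by arcs of the second kind. We obtain

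$$1\le O(\varepsilon)\Big(1+\frac{1+\log(R/r)}R\Big). \tag{9}$$

A convex polygon in $K$ has perimeter at most $2\pi\sinh R$, and it is covered by the strips of width $r$ erected on its sides. Thus $\varepsilon^2\le2\pi\sinh R\,\sinh r$, which gives $R/r=O((R/\varepsilon)^2e^R)$. If $R\ge\varepsilon$ and $\varepsilon$ is small, then (9) becomes $R/\varepsilon=O(1+\log(R/\varepsilon))$. So $R=O(\varepsilon)$.

The bound is uniform in $K$. Hence the whole contour is compact, and we take it for $K$.

*Step 2: the shape.* Along a subsequence, $K/(\pi\varepsilon)$ converges to a convex body $K_0$ with Euclidean area $|K_0|\ge\pi$. If $h_0$ is its support function, then $L=\frac12-\varepsilon h_0+o(\varepsilon)$. Therefore

$$x+1-T^2x=\varepsilon w(x)+o(\varepsilon),\qquad w(x)=h_0(x+\tfrac14)+h_0(x+\tfrac34)>0 .$$

The circle is thus covered by $(1+o(1))\varepsilon^{-1}\int dx/w$ arcs of the form (8). Hence $\int2/w\ge1$.

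The symmetric body $S=(K_0-K_0)/2$ has a polar body of area $\pi\int(2/w)^2$. We use two classical inequalities (Schneider 2014). The Brunn–Minkowski inequality gives $|K_0|\le|S|$, with equality only if $K_0$ is a translate of $S$. The Blaschke–Santaló inequality bounds the product of the areas of $S$ and its polar by $\pi^2$. Together,

$$\pi\le|K_0|\le|S|\le\frac\pi{\int(2/w)^2}\le\frac\pi{(\int2/w)^2}\le\pi .$$

Equality holds throughout. So $w\equiv2$, and $K_0$ is a unit disk, with center $c$ say.

*Step 3: the centering.* For $|z-c|\le1$, apply the hyperbolic translation taking $\pi\varepsilon z$ to $o$. The rescaled image of $K$ converges to $K_0-z$, uniformly in $z$. For this image, $\varepsilon^{-1}\int(\frac12-L)\zeta$ is a continuous function of $z$, and it converges uniformly to $(c-z)/2$. By Brouwer's theorem, it vanishes at some $z=c+o(1)$.

With this choice, $K/(\pi\varepsilon)$ converges to the centered unit disk. This gives the estimate for $L$. By (5), $(h'/2\pi)^2\le\max_K|z|^2-\min h^2=o(\varepsilon^2)$, which gives the estimate for $L'$. □

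For the function $L$ of a set $K$, put

$$\beta=\int L,\qquad W=\int(L-\beta)^2,\qquad V=\int L'^2 .$$

**Lemma 3.** *For every $\theta>0$ there are $\tau,\varepsilon_1>0$ and $\Lambda\ge1$ with the following property. If $0<\varepsilon<\varepsilon_1$, $\gamma(\delta)\ge\Lambda\varepsilon$, $\rho(K)\ge\delta$ and $V\le\tau^2\varepsilon^2$, then*

$$\varepsilon(\delta-\beta)\le W+\theta V .$$

**Proof of Lemma 3.** If $V=0$, then $\beta=\rho(K)\ge\delta$. So let $V>0$. Write $\gamma=\Lambda\varepsilon$, and assume that $\gamma\le\tau\le1/12$. The constants implied by $O$ are absolute. The variation of $L$ over a period is at most $\sqrt V$. Note that $\delta$ is irrational, because $\gamma(\delta)>0$.

*Step 1: choice of a fraction.* Let $N=\tau/\sqrt V\ge1/\varepsilon$. Let $p/q<\delta<p'/q'$ be the nearest reduced fractions with denominators at most $N$. As Farey neighbors, they satisfy

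$$p'/q'-p/q=1/(qq'),\qquad\max(q,q')>N/2 .$$

There is an odd $j$ with $1/(2\varepsilon)<j\le1/\varepsilon$, and then $\delta<(j-1)/(2j)<1/2$. Hence $p'/q'<1/2$. The hypothesis gives $\gamma/q'^2<1/(qq')$, that is, $q'>\gamma q$. Also $1/(2q)\le1/2-p/q\le\varepsilon+2/N$, so $1/q\le6\varepsilon$.

There is an irrational $\delta'\in(p/q,\delta]$ such that, with $\eta=q\delta'-p$,

$$\eta\le\min(\tau/q,\,2/N),\qquad\delta-\delta'\le4V/(\gamma\tau^2). \tag{10}$$

Indeed, $q\delta-p<1/q'$. If $q\delta-p\le\tau/q$, take $\delta'=\delta$. Otherwise $q>\tau q'\ge\gamma q'$. Then $qq'>\gamma N^2/4$, and any irrational $\delta'$ close enough to $p/q$ will do.

With $\omega=\sqrt V+\eta$, we have

$$q\omega\le2\tau,\qquad\omega\sqrt V\le3V/\tau. \tag{11}$$

*Step 2: the map of midpoints.* Define the homeomorphism $U$ by

$$Um-m=\tfrac12\big(L(m)+L(Um)\big). \tag{12}$$

It is conjugate to $T$ through $m\mapsto m-L(m)/2$. Subtracting a constant $t\ge0$ from $L$ lowers $\beta$ and leaves $V$ and $W$ unchanged. The rotation number of $U$ varies continuously with $t$ and tends to $-\infty$. We may thus assume that it equals $\delta'$; only (12) and the bound on $L'$ are used below.

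Let $\Delta(y)=U^qy-y-p$. It is positive, since $\delta'>p/q$. We use the Denjoy–Koksma inequality (Herman 1979, Chapter VI): for a circle homeomorphism whose irrational rotation number is within $1/q^2$ of the reduced fraction $p/q$, the sum of a function over $q$ consecutive iterates differs from $q$ times its invariant mean by at most its variation. Applied to $U-\mathrm{id}$, whose variation is at most $\sqrt V$, it gives $\Delta\le\omega$.

The variation of $\Delta$ is at most $q\sqrt V$. For an orbit $y_{k+1}=y_k+\Delta(y_k)$, the Cauchy–Schwarz inequality gives

$$\int_{y_0}^{y_l}\Delta\ \ge\ \sum_{k<l}\Delta(y_k)^2-\omega\operatorname{Var}_{[y_0,y_l]}\Delta\ \ge\ \frac{(y_l-y_0)^2}l-\omega\operatorname{Var}_{[y_0,y_l]}\Delta .$$

Divide by $y_l-y_0\sim l\eta$ and let $l\to\infty$, to obtain

$$\int\Delta\ge\eta-q\omega\sqrt V . \tag{13}$$

*Step 3: a quadrature formula.* Given $y$, list the points $U^ky$, $0\le k<q$, and their integer translates in increasing order as $m_i$, with $m_0=y$. They are ordered as for the rotation by $\delta'$, and $q\eta<1$. Hence $m_{i+q}=m_i+1$, and $Um_i=m_{i+p}$ except when $q$ divides $i+p$. In that case $Um_i=m_{i+p}+\Delta(y)$. Sums over $i$ will run over one period.

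Let $d_i=m_{i+1}-m_i$. By (12), $\sum|d_{i+p}-d_i|\le\sqrt V+2\omega$. As $p$ and $q$ are coprime,

$$|d_i-1/q|\le3\omega\le\frac1{2q}. \tag{14}$$

Let $\bar L$ be the mean of the values $L_i=L(m_i)$ over a period, and $g_i=L_i-\bar L$. Then $\beta=\bar L+R+B$, where

$$R=\beta-\sum d_i\,\frac{L_i+L_{i+1}}2,\qquad B=\sum g_i\,\frac{m_{i+1}-m_{i-1}}2 .$$

We estimate the three terms, writing $\mathbb E$ for the average over $y\in[0,1]$.

*Step 4: the term $\bar L$.* Summing (12) along the orbit gives

$$q\bar L=p+\Delta(y)-\tfrac12\big(L(y+\Delta(y))-L(y)\big).$$

Thus $|q\bar L-p|\le2\omega$. Since $\mathbb E|L(y+\Delta(y))-L(y)|\le\omega\sqrt V$, (13) yields

$$\mathbb E\bar L\ge\delta'-2\omega\sqrt V . \tag{15}$$

*Step 5: the term $R$.* For $m\in[m_i,m_{i+1})$, let $Z(m)=m-m_i$. Integration by parts on each cell, together with (14), gives

$$R=-\int L'(m)\Big(Z(m)-\frac1{2q}\Big)dm+O(\omega\sqrt V).$$

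Fix $m$ and $0<s<1/q-3\omega$, and let $I=(m-s,m]$. Then $Z(m)<s$ exactly when $y$ belongs, modulo one, to one of the arcs $U^{-k}I$, $0\le k<q$. By (14), these arcs are disjoint.

By (12), the lengths of two successive arcs differ by at most half the sum of the variations of $L$ on them. So each arc has length $s+O(\sqrt V)$, and the event $Z(m)<s$ has probability $qs+O(q\sqrt V)$. Since $Z\le1/q+3\omega$, integration over $s$ gives $\mathbb EZ(m)=1/(2q)+O(\omega)$. Therefore

$$\mathbb ER=O(\omega\sqrt V). \tag{16}$$

*Step 6: the term $B$.* Let $\varphi$ be a $q$-periodic solution of $\varphi_{i+p}-\varphi_i=(g_i+g_{i+p})/2$. By (12), the periodic sequence $m_i-i/q-\varphi_i$ changes by $\bar L-p/q$ at each of the steps $0\to p\to\dots\to(q-1)p$. Its oscillation is thus at most $2\omega$. Summation by parts gives

$$B=\sum g_i\,\frac{\varphi_{i+1}-\varphi_{i-1}}2+O(\omega\sqrt V).$$

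Expand $g_i=\sum_j\hat g_j\,\zeta(ij/q)$, where $-q/2<j\le q/2$ and $j\ne0$. Then $\hat\varphi_j=-\frac{\mathrm i}2\cot(\pi jp/q)\,\hat g_j$, and the sum in the last display equals

$$\sum_j\frac q2\sin\frac{2\pi j}q\,\cot\frac{\pi jp}q\;|\hat g_j|^2 .$$

The coefficient of $|\hat g_j|^2$ is even in $j$. For $j>0$, let $k=\lceil jp/q\rceil$. We have $0\le\frac q2\sin(2\pi j/q)\le\pi j$, and $\cot x\le1/x$ on $(0,\pi)$. So the coefficient is at least $-1/(k/j-p/q)$.

Since $j\le N$ and $k/j>p/q$, we have $k/j>\delta$. Either $k/j\ge1/2$, or the hypothesis on $\gamma(\delta)$ applies. In both cases $k/j-p/q\ge\min(\varepsilon,\gamma/j^2)$. Hence

$$B\ge-\frac1\varepsilon\sum|\hat g_j|^2-\frac1\gamma\sum j^2|\hat g_j|^2-O(\omega\sqrt V). \tag{17}$$

As $|\zeta(j/q)-1|\ge4|j|/q$,

$$\sum j^2|\hat g_j|^2\le\frac q{16}\sum(L_{i+1}-L_i)^2\le\frac q{16}\,V\max d_i\le V .$$

The function $(L-\beta)^2$ is at most $V$, and its variation is at most $2V$. By (11), (14) and $1/q\le6\varepsilon$,

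$$\sum|\hat g_j|^2\le\frac1q\sum(L_i-\beta)^2\le\sum d_i(L_i-\beta)^2+O(\tau V)\le W+O((\tau+\varepsilon)V).$$

*Step 7: conclusion.* Average $\beta=\bar L+R+B$ over $y$, and combine (10), (11) and (15)–(17). We obtain

$$\varepsilon(\delta-\beta)\le W+O\Big(\tau+\frac1{\Lambda\tau^2}+\frac\varepsilon\tau\Big)V .$$

Choose first $\tau$, then $\Lambda$, and then $\varepsilon_1$. □

**Proof of Theorem 4.** Take $\Lambda$ from Lemma 3 with $\theta=1/(64\pi^2)$. Suppose that (i) fails for every $\varepsilon_0$. Then there is a sequence of levels with $\varepsilon\to0$ and $\gamma(\delta)\ge\Lambda\varepsilon$, and of non-Cauchy measures with $A_\delta(P)\ge C(\delta)$.

Normalize the contours by Lemma 2. Their rotation numbers are at least $\delta$ by Theorem 2, and $V=o(\varepsilon^2)$. So Lemma 3 eventually applies. Since the first Fourier coefficient of $L$ vanishes, $W\le V/(16\pi^2)$.

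Let $f(x)=1/\sin\pi x\ge1$. At the points $x=\frac12-\varepsilon+o(\varepsilon)$, we have $f'(x)=-(\pi^2+o(1))\varepsilon$ and $f''(x)=\pi^2+o(1)$. By (1), Taylor's formula at $\beta$, and Lemma 3,

$$\begin{aligned}
\frac{A_\delta(P)-C(\delta)}{2\pi}&\le\int f(L)-f(\delta)-\frac V8\\
&\le(\pi^2+o(1))\Big(\frac W2+\varepsilon\max(\delta-\beta,0)\Big)-\frac V8\\
&\le\Big(\frac3{32}+\frac1{64}-\frac18+o(1)\Big)V=-\Big(\frac1{64}+o(1)\Big)V .
\end{aligned}$$

The left side is nonnegative, so eventually $V=0$. Then $L\equiv\beta$, and $\beta=\delta$ by the estimate of Lemma 3 and formula (1). Thus $Tx=x+\delta$.

By (6), $F(x+\delta)-F(x)\ge\delta$. The integral of the left side is $\delta$, so equality holds almost everywhere. Taking Fourier coefficients gives $\hat P(j)(1-\zeta(j\delta))=0$ for $j\neq0$. As $\delta$ is irrational, $P$ is uniform; this last step is familiar from the test of Rothman (1972). Before the normalization, $P$ was therefore a Cauchy distribution. The contradiction proves (i).

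For (ii), take $k/n\in[\delta,1/2)$ with $k/n-\delta<\varepsilon/n^2$. Since $n\ge3$, we have $\frac12-k/n\ge8\varepsilon/9$. The right side of (2) is then at least

$$\frac{\pi^2}6\cdot\frac{64}{81}\,(1+o(1))\,\frac\varepsilon{n^2},$$

which exceeds $\varepsilon/n^2$ for small $\varepsilon$. Theorem 3 applies. □

**Proof of Theorem 5.** Write $\delta=t/(2t+1)$, so that $\varepsilon=1/(4t+2)$. If $t=[a_2;a_3,\dots]$ is irrational and greater than one, then $\delta=[0;2,a_2,a_3,\dots]$.

A reduced fraction $k/n$ that is not a convergent of $\delta$ satisfies $|k/n-\delta|\ge1/(2n^2)$. The convergents in $(\delta,1/2)$ have odd indices $i\ge3$ and satisfy $k/n-\delta>1/((a_{i+1}+2)n^2)$; see Khinchin (1964). Consequently, by Theorem 4, $\delta\in\mathcal C$ whenever $t$ is irrational and large enough, and

$$a_4,a_6,\dots\le B,\qquad B+2\le4t/\Lambda. \tag{18}$$

(i) The numbers in $(0,1)$ with all partial quotients at most $B$ form a set whose Hausdorff dimension tends to one as $B\to\infty$ (Jarník 1928). For fixed $B$ and large $a_2$, (18) shows that $\mathcal C$ contains a Möbius image of this set.

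(ii) Every real number is within $2/B$ of an irrational whose partial quotients, after the integer part, are at most $B$. For an irrational number, replace its expansion by $B,1,1,\dots$ from the first partial quotient exceeding $B$. The two numbers lie on the same side of the preceding convergent and within $1/B$ of it. For a rational number, perturb it first.

Given a large $t$, take $B=\lfloor t/\Lambda\rfloor$ and apply this to $t-2/B$. We get $t'\in[t-4/B,\,t]$ satisfying (18). The corresponding level $\delta'\le\delta$ belongs to $\mathcal C$, and $\delta-\delta'=O(\varepsilon^3)$. Since $M$ is nonincreasing and $C'=O(\varepsilon)$,

$$C(\delta)\le M(\delta)\le M(\delta')=C(\delta')=C(\delta)+O(\varepsilon^4).$$

At $\delta=k/n$ with $n=2k+1$, we have $\varepsilon=1/(2n)$, and (7) gives $M(\delta)-C(\delta)\ge\frac43\pi^5\varepsilon^4$.

(iii) For large $k$, the levels $[0;2,k,j,1,1,\dots]$ satisfy (18) with $B=1$. They decrease to $k/(2k+1)$ as $j\to\infty$. The bound follows by monotone convergence, and the jump follows from Theorem 3. □
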